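\documentclass[aip,reprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\td}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Curved Projection Fibers Limit Every Reduced-Order Model of the Forced Navier--Stokes Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nonlinear model reduction rests on the expectation that a system has an accurate low-order model if its states can be compressed with little effect on future outputs.
We show that this expectation fails under persistent forcing, and we determine the accuracy that can be reached for fluid flows.
Consider the periodic Navier--Stokes equations in dimension $d=2$ or $3$, with one scalar output and a distributed input bounded in the Sobolev space $H^s$ (and small if $d=3$).
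The least worst-case error among all nonlinear models with $r$ states has order $r^{-(2s+4)/d}$.
Fourier truncation already attains this order, so no autoencoder, closure, or recurrent network improves on it.
This holds even when the linearized equations have an exact model with one state.
By contrast, the least forecasting error caused by compressing the state once has the smaller order $r^{-(2s+6)/d}$.
The obstruction is the curvature of the ideal projection fibers.
For a general smooth system, this curvature defines singular values that bound the error of every nonlinear model from below, and the bounds from successive time windows add.
The lower bound also applies to arbitrary deterministic algorithms with $r$ bits of memory, and an algebraic bound survives in mean square for random inputs.
For unstable two-dimensional flows, arbitrarily weak inputs force the model size to grow exponentially with the forecast horizon.
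\end{abstract}

\maketitle

\begin{quotation}
A reduced-order model summarizes the past of a large system in a few numbers.
For an unforced system, a nonlinear encoder computes this summary once, and it can merge all states with the same future however curved the set of such states may be.
For a forced system, the summary must be updated as the input arrives.
We prove that this is a harder task.
In a fluid, a force can create small eddies that a given model fails to record, and then act on them before they decay.
The resulting stress moves the large scales, and the process can be repeated.
Its cumulative effect is as large, up to a constant, as the error of ignoring the small eddies altogether.
\end{quotation}

\section{Introduction}

Linear projection methods for model reduction are limited by the Kolmogorov widths of the states they must represent \cite{Ohlberger}.
Methods based on curved manifolds aim to escape this limit; see Ref.~\onlinecite{Lee} and the survey in Ref.~\onlinecite{Hesthaven}.
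Otto, Macchio, and Rowley \cite{OMR} observed that a good manifold is not enough when transients matter.
One must also choose the fibers of the projection, ideally so that states in one fiber have the same future \cite{Fenichel,Roberts}.
Their constrained autoencoders learn curved fibers from data.
Their gradient-aligned projection (GAP) loss, like the earlier covariance balancing method \cite{CoBRAS}, estimates how much future outputs change when the state is projected.
A principal motivation is to model the effects of actuation.

This raises a basic question.
If projecting to $r$ variables barely changes future outputs, is there an accurate model with $r$ states?
For stable linear systems, the Hankel singular values govern both tasks, giving a lower bound for every linear model and an upper bound for balanced truncation \cite{Glover}.
For nonlinear balancing \cite{Scherpen}, a comparable error bound is listed as open by Kramer, Gugercin, and Borggaard \cite{Kramer}.
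Lower bounds are available for autoencoders through nonlinear widths and topology \cite{DHM,CDPW,Kvalheim}, but these concern a single compression.
Lower bounds in operator learning \cite{Lanthaler} count parameters rather than states.
We know of no earlier result giving the best accuracy of nonlinear $r$-state models for a scalar output of the Navier--Stokes equations.

In this paper we determine that accuracy up to constants, and we find that it is worse than compressibility suggests.
For example, take a two-dimensional flow with a force bounded in $L^2$.
Compressing the state once to $r$ numbers costs an output error of order $r^{-3}$.
Yet every model with $r$ states makes an error of order at least $r^{-2}$, which is the error of Fourier truncation.
We assume nothing about the form of the model, the cost of evaluating it, or the data used to train it.

The mechanism is general.
If the ideal fibers are curved, the effect of an input depends on where the state lies within its fiber.
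A model must therefore remember position along the fiber, which is the information the projection was designed to discard.
We turn this observation into a lower bound for any smooth system with additive inputs.
The key step shows that errors from successive time windows can be given the same sign, even though each window changes the model's state in an unknown way.

Several ingredients have a history.
Antipodal arguments underlie the theory of nonlinear widths \cite{DHM}.
Ranks of second derivatives appear in Volterra realization theory \cite{Brockett} and in Abelson's bounds on communication by real numbers \cite{Abelson}.
Splicing inputs that lead to the same memory state is standard for streaming algorithms \cite{AMS,BarYossef}.
Curvature of isochrons enters second-order phase reduction \cite{Wilson}.
Fast inputs are known to defeat the usual reduction of singularly perturbed systems \cite{Gaitsgory}, to drive steady streaming \cite{Riley}, and to steer fluids through the nonlinearity \cite{Agrachev}.
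Our upper bounds use the standard adjoint representation of output errors \cite{Giles}.

Section~\ref{sec:models} defines the two kinds of error and separates them in a slow-fast example.
Section~\ref{sec:curvature} gives the general lower bound.
Section~\ref{sec:NS} contains the main result, Theorem~\ref{thm:main}, followed by the results for random inputs and unstable flows.
Complete proofs are in the appendices.

\section{Reduced-order modeling with inputs}
\label{sec:models}

Consider a full-order model
\begin{equation}
\dot x=f(x)+Bu,\quad y=g(x),\quad x(0)=x_0,
\label{eq:FOM}
\end{equation}
on $[0,T]$, with a fixed initial state and a set of admissible inputs.
An autoencoder with $\psi_e\circ\psi_d=\mathrm{Id}$ defines a projection $P=\psi_d\circ\psi_e$ and the model \cite{OMR}
\begin{equation}
\dot z=\mathrm{d}\psi_e(\psi_d(z))\big[f(\psi_d(z))+Bu\big],\quad \hat y=g(\psi_d(z)).
\label{eq:ROM}
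\end{equation}

We allow a much larger class.
A \emph{model} consists of an initial state and rules
\begin{equation}
z(t)=\Phi_{t,t'}\big(z(t'),u|_{[t',t]}\big),\qquad \hat y(t)=\hat g(t,z(t)),
\label{eq:model}
\end{equation}
valid for all $t'\le t$ and all admissible inputs.
It has \emph{size} $r$ if one of the following holds.
\begin{itemize}
\item[(C)] The state lies in $\R^r$, and each $\Phi_{t,t'}(z,\cdot)$ is continuous on the admissible inputs in any finite-dimensional space of signals.
\item[(D)] The state takes at most $2^r$ values.
\end{itemize}
Type (C) includes every well-posed model \eqref{eq:ROM}, latent differential equations, recurrent networks, and closures with auxiliary variables.
Type (D) includes every deterministic algorithm that reads the input as it arrives and stores $r$ bits, such as a method with an adaptive mesh.
Stored past inputs count as part of the state.
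Some restriction like (C) or (D) is necessary, since a discontinuous rule can pack an entire history into one real number.

The \emph{optimal modeling error} is
\begin{equation}
E_r=\inf_{\text{models of size }r}\ \sup_{u}\ \sup_{t\le T}|y(t)-\hat y(t)|.
\end{equation}
For comparison, suppose that the state is compressed only once, at a time $t_1$.
The \emph{optimal compression error} is
\begin{equation}
G_r=\sup_{t_1}\inf_{\psi_e,p}\ \sup_{u,\ t\ge t_1}
\big|y(t)-p\big(t,\psi_e(x(t_1)),u|_{[t_1,t]}\big)\big|,
\end{equation}
where $\psi_e$ is a continuous encoder into $\R^r$ and $p$ is any predictor.
One predictor restarts the full-order model from $P(x(t_1))$.
Its error is the worst-case version of the forecasting error that the GAP loss approximates.

\begin{example}[A compressible system with no small model]
\label{ex:toy}
Let $u$ be a scalar input with $|u|\le1$, and consider
\begin{equation}
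\varepsilon\dot q_i=-i\,q_i+u\quad(1\le i\le n),\qquad \dot y=\sum_{i=1}^n q_i^2
\end{equation}
on $[0,1]$, starting from zero.
Without input, the $y$-axis is an attracting slow manifold.
Its ideal fibers are the paraboloids on which $\phi=y+\varepsilon\sum_i q_i^2/(2i)$ is constant.
Since $|q_i|\le 1/i$, resetting $q$ to zero at any time changes all later outputs by at most $2\varepsilon\sum_i i^{-3}$.
Hence $G_1\le3\varepsilon$.

On the other hand, $|y-\phi|\le\varepsilon$ and
\begin{equation}
\dot\phi=u\sum_{i=1}^n q_i/i .
\label{eq:phase}
\end{equation}
The effect of the input thus depends on position within the fiber.
We show in Appendix~\ref{app:general} that $E_{n-2}\ge c_n>0$ for all small $\varepsilon$.
However wide the separation of time scales, almost all of the states are needed.
\end{example}

\section{The cost of curved fibers}
\label{sec:curvature}

\subsection{Accumulation over time windows}

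Take non-overlapping windows $[t_j-\tau_j,t_j+\tau_j]\subset[0,T]$, $j=1,\dots,M$, in increasing order.
Let $\mathcal A_j$ be a finite-dimensional space of signals supported in the first half of window $j$, with a norm $|\cdot|$.
Let $\mathcal B_j=-\mathcal B_j$ be a set of signals, including zero, supported in the second half.
Assume that all sums
\begin{equation}
u=\sum_{j=1}^M(\alpha_j+\beta_j),\quad \alpha_j\in\mathcal A_j,\ |\alpha_j|\le1,\ \beta_j\in\mathcal B_j,
\label{eq:inputs}
\end{equation}
are admissible.

\begin{lemma}[Errors add]
\label{lem:add}
Let $Y(u)=L(u)+J(u,u)$, with $L$ linear and $J$ symmetric and bilinear.
Suppose that $\dim\mathcal A_j\ge r+2$, and that for each $\alpha\in\mathcal A_j$ there is $\beta\in\mathcal B_j$ with $J(\alpha,\beta)\ge\gamma_j|\alpha|$, where $\gamma_j\ge0$.
Then for every model of size $r$ there are inputs $u^\pm$ of the form \eqref{eq:inputs} that lead to the same $z(T)$ and satisfy
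\begin{equation}
Y(u^+)-Y(u^-)\ge\sum_{j=1}^M\gamma_j .
\end{equation}
\end{lemma}
\begin{proof}
In each first half we find two signals that the model confuses, and in the second half we apply one signal that exposes their difference.
A choice of sign makes the interaction with earlier windows favorable.
See Appendix~\ref{app:general}.
\end{proof}

\subsection{Singular values of the curvature}

Let \eqref{eq:FOM} be smooth and finite-dimensional, with unforced solution $\bar x$ on $[0,T]$.
Let $F(t,x)$ be the output at time $T$ of the unforced solution that passes through $x$ at time $t$.
The level sets of $F(t,\cdot)$ are the ideal fibers for predicting $y(T)$.
Without input, the single latent variable $F$ suffices.
Where $\nabla F\ne0$, the restriction of the Hessian $\nabla^2F$ to the tangent space of a fiber is $\pm|\nabla F|$ times its second fundamental form.

Define a causal linear operator $Z$ by
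\begin{equation}
\boxed{\begin{aligned}
\dot v&=\mathrm{d}f(\bar x(t))\,v+Bu,\qquad v(0)=0,\\
(Zu)(t)&=B^T\nabla^2F(t,\bar x(t))\,v(t).
\end{aligned}}
\label{eq:Z}
\end{equation}
Let $\Gamma_j$ be the block of $Z$ that maps $L^2$ signals on the first half of window $j$ to $L^2$ signals on the second half.
Write $\sigma_k(\Gamma_j)$ for its $k$th largest singular value.

\begin{theorem}
\label{thm:curv}
Admit the inputs that vanish outside the windows and have root mean square at most $\rho$ on each half-window.
There is a constant $C$, independent of $r$ and of the model, such that for small $\rho$ every model of size $r$ satisfies
\begin{equation}
\sup_u|y(T)-\hat y(T)|\ge\frac{\rho^2}{4}\sum_{j=1}^M\tau_j\,\sigma_{r+2}(\Gamma_j)-C\rho^3 .
\end{equation}
Conversely, if $Z_r$ is realized by a time-varying linear system with $r$ states, then some model of size $r+1$ predicts $y(T)$ within $\rho^2T\|Z-Z_r\|+C\rho^3$.
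\end{theorem}
\begin{proof}
The second-order part of $y(T)$ is $\langle u,Zu\rangle$, to which Lemma~\ref{lem:add} applies.
See Appendix~\ref{app:general}.
\end{proof}

The singular values in this theorem involve the Hessian of the forecast.
They are therefore invisible to the linearization along $\bar x$.

\section{The forced Navier--Stokes equations}
\label{sec:NS}

Let $\T^d=(\R/2\pi\mathbb Z)^d$ with $d\in\{2,3\}$.
Let $H$ be the space of mean-zero, divergence-free $L^2$ velocity fields, with norm $\|\cdot\|$ and orthogonal projector $\mathbb P$.
Write $\|v\|_q=\|(-\Delta)^{q/2}v\|$ and $\N(v,v')=\mathbb P\operatorname{div}(v\otimes v')$.
The full-order model is
\begin{equation}
\dot x=\nu\Delta x-\N(x,x)+b+u,\qquad y=\langle h,x\rangle .
\label{eq:NS}
\end{equation}
We make the following standing assumptions.
\begin{enumerate}
\item The viscosity $\nu>0$ is arbitrary, and $x_0,b,h\in H$ are smooth.
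The solution $\bar x$ with $u=0$ is smooth on $[0,T]$, which is automatic if $d=2$.
\item Admissible inputs are the measurable $u:[0,T]\to H$ supported in a fixed open set $\omega\subset\T^d$ and satisfying $\|u(t)\|_s\le\rho$, where $s\ge0$.
The amplitude $\rho>0$ is arbitrary if $d=2$ and sufficiently small if $d=3$.
\item The strain $\mathsf S(h)=\frac12(\nabla h+\nabla h^T)$ is not identically zero on $\omega$.
\end{enumerate}
The last condition holds for every $h\ne0$ if $\omega=\T^d$, and for every nonempty $\omega$ if $h$ is a Fourier mode.
Below, positive constants $c$ and $C$ may depend on these data, but not on $r$ or on the model.

\subsection{Optimal rates}

Let $\Pi_K$ be the projector onto wavenumbers $|k|\le K$.

\begin{theorem}
\label{thm:main}
For all $r\ge1$,
\begin{equation}
\boxed{\begin{aligned}
c\,r^{-(2s+4)/d}&\le E_r\le C\,r^{-(2s+4)/d},\\
c\,r^{-(2s+6)/d}&\le G_r\le C\,r^{-(2s+6)/d}.
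\end{aligned}}
\end{equation}
Both upper bounds are attained by the linear orthogonal projection $\Pi_K$ with $K^d\asymp r$.
\end{theorem}
\begin{proof}
The upper bounds follow from the regularity of the adjoint equation; see Appendix~\ref{app:upper}.
For the lower bounds, we apply Lemma~\ref{lem:add} to about $K^d$ eddies of size $1/K$ and windows of length about $K^{-2}$; see Appendix~\ref{app:lower}.
\end{proof}

The exponents have a physical meaning.
An admissible force at wavenumber $K$ sustains velocities of size $K^{-s-2}$, and hence a Reynolds stress of size $K^{-2s-4}$.
Discarding these eddies once misrepresents the stress for one viscous time, of order $K^{-2}$.
This gives $G_r$.
A model with too few states can be made to misrepresent the stress, with the same sign, in each of about $K^2$ windows.
This gives $E_r$.

Nonlinear manifolds, learned fibers, and memory terms may therefore improve the constant in the error, but not its order.
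Moreover, the forecasting error of a single optimal projection understates the unavoidable modeling error by a factor of order $r^{2/d}$.

\begin{remark}[Comparison with the linearization]
The lower bound is not a consequence of having many inputs alone.
Take $x_0=b=0$ and let $h$ be a Fourier mode with wavevector $k$.
The linearized equations then have the exact one-state model $\dot y=-\nu|k|^2y+\langle h,u\rangle$.
Theorem~\ref{thm:main} still applies, however small $\rho$ is and however large $\nu$ is.
\end{remark}

\begin{remark}[Inputs that are smooth in time]
\label{rem:smooth}
Nonlinear Galerkin methods \cite{Marion} exploit the slaving of small scales under steady forcing, so some gain is to be expected for inputs that are regular in time.
The rate nevertheless remains algebraic.
If $m$ time derivatives of $u$ are also required to be bounded by $\rho$ in $H^s$, then $E_r\ge c\,r^{-(2s+4m+4)/d}$; see Appendix~\ref{app:lower}.
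\end{remark}

\subsection{Random inputs}

The inputs in Theorem~\ref{thm:main} depend on the model, as is appropriate for worst-case guarantees.
Models are usually trained on a mean square error instead.
An algebraic barrier persists in that setting.

\begin{theorem}
\label{thm:random}
Let $s>d/2$.
For each $r\ge1$ there is a probability distribution on admissible inputs under which every model with $r$ bits of memory satisfies
\begin{equation}
\big(\E|y(T)-\hat y(T)|^2\big)^{1/2}\ge c\,r^{-\frac{2s+5}{d}-\frac12}.
\end{equation}
The model may be designed for this distribution, and it may use random numbers independent of the input.
\end{theorem}
\begin{proof}
We force the same eddies with independent random signs.
Given the sequence of model states, the pulses remain independent, and the unexplained variances of the windows add.
See Appendix~\ref{app:further}.
\end{proof}

\subsection{Unstable flows}

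For the equations linearized about a steady state, the amplitudes of the unstable modes obey a closed finite system.
A model can track them exactly for all time.
Curvature of the fibers removes this possibility.

\begin{theorem}
\label{thm:unstable}
Let $d=2$ and $\omega=\T^2$.
Let $x_0$ be a steady state whose linearization has an eigenvalue with positive real part.
There is $\varepsilon_0>0$, independent of $s$ and $\rho$, with the following property.
If a model of size $r$, with readout in $H$, predicts $x(t)$ within $\varepsilon_0$ on $[0,T]$ for all admissible inputs that vanish after time $2$, then
\begin{equation}
T\le C\log(r+2),
\end{equation}
where $C$ is independent of $T$.
\end{theorem}
\begin{proof}
We construct two inputs that the model confuses.
One returns the flow exactly to $x_0$, and the other leaves an unstable component of order $r^{-(s+2)}$.
See Appendix~\ref{app:further}.
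\end{proof}

The model knows the initial state and the input exactly, so this limit on prediction comes from its size alone.

\section{Conclusion}

Curved fibers cost no latent variables when only an initial transient has to be encoded.
Under persistent forcing, the model must also track the directions in which the fibers curve.
For the Navier--Stokes equations with distributed inputs, Reynolds stress supplies so many such directions that no nonlinear model improves on the order of Fourier truncation, even for a single output.
The error of one projection is smaller by a factor comparable to the viscous time at the cutoff, so it does not certify a model.

Theorem~\ref{thm:main} concerns rates at fixed viscosity on a periodic domain.
It leaves room for large gains in the constant.
It also does not cover flows driven by a few fixed actuators, although Example~\ref{ex:toy} shows that the mechanism can occur with one input.
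The optimal rates for such flows remain open, as does the sharpness of Theorem~\ref{thm:random}.
On the constructive side, Theorem~\ref{thm:curv} identifies states worth adding to a projection-based model, namely those obtained by reducing the linear system \eqref{eq:Z}.

\begin{thebibliography}{99}
\bibitem{Ohlberger} M. Ohlberger and S. Rave, ``Reduced basis methods: Success, limitations and future challenges,'' Proc. ALGORITMY, 1--12 (2016).
\bibitem{Lee} K. Lee and K. T. Carlberg, ``Model reduction of dynamical systems on nonlinear manifolds using deep convolutional autoencoders,'' J. Comput. Phys. \textbf{404}, 108973 (2020).
\bibitem{Hesthaven} J. S. Hesthaven, B. Peherstorfer, and B. Unger, ``Nonlinear model reduction for transport-dominated problems,'' arXiv:2602.01397 (2026).
\bibitem{OMR} S. E. Otto, G. R. Macchio, and C. W. Rowley, ``Learning nonlinear projections for reduced-order modeling of dynamical systems using constrained autoencoders,'' arXiv:2307.15288 (2023).
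\bibitem{Fenichel} N. Fenichel, ``Asymptotic stability with rate conditions,'' Indiana Univ. Math. J. \textbf{23}, 1109 (1974).
\bibitem{Roberts} A. J. Roberts, ``Appropriate initial conditions for asymptotic descriptions of the long term evolution of dynamical systems,'' J. Austral. Math. Soc. B \textbf{31}, 48 (1989).
\bibitem{CoBRAS} S. E. Otto, A. Padovan, and C. W. Rowley, ``Model reduction for nonlinear systems by balanced truncation of state and gradient covariance,'' SIAM J. Sci. Comput. \textbf{45}, A2325 (2023).
\bibitem{Glover} K. Glover, ``All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds,'' Int. J. Control \textbf{39}, 1115 (1984).
\bibitem{Scherpen} J. M. A. Scherpen, ``Balancing for nonlinear systems,'' Systems Control Lett. \textbf{21}, 143 (1993).
\bibitem{Kramer} B. Kramer, S. Gugercin, and J. Borggaard, ``Nonlinear balanced truncation: Part 2 -- Model reduction on manifolds,'' arXiv:2302.02036 (2023).
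\bibitem{DHM} R. A. DeVore, R. Howard, and C. Micchelli, ``Optimal nonlinear approximation,'' Manuscripta Math. \textbf{63}, 469 (1989).
\bibitem{CDPW} A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk, ``Optimal stable nonlinear approximation,'' Found. Comput. Math. \textbf{22}, 607 (2022).
\bibitem{Kvalheim} M. D. Kvalheim and E. D. Sontag, ``Autoencoding dynamics: Topological limitations and capabilities,'' arXiv:2511.04807 (2025).
\bibitem{Lanthaler} S. Lanthaler and A. M. Stuart, ``The parametric complexity of operator learning,'' arXiv:2306.15924 (2023).
\bibitem{Brockett} R. W. Brockett, ``Volterra series and geometric control theory,'' Automatica \textbf{12}, 167 (1976).
\bibitem{Abelson} H. Abelson, ``Lower bounds on information transfer in distributed computations,'' J. ACM \textbf{27}, 384 (1980).
\bibitem{AMS} N. Alon, Y. Matias, and M. Szegedy, ``The space complexity of approximating the frequency moments,'' J. Comput. System Sci. \textbf{58}, 137 (1999).
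\bibitem{BarYossef} Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, ``An information statistics approach to data stream and communication complexity,'' J. Comput. System Sci. \textbf{68}, 702 (2004).
\bibitem{Wilson} D. Wilson and B. Ermentrout, ``Greater accuracy and broadened applicability of phase reduction using isostable coordinates,'' J. Math. Biol. \textbf{76}, 37 (2018).
\bibitem{Gaitsgory} V. Gaitsgory, ``Suboptimization of singularly perturbed control systems,'' SIAM J. Control Optim. \textbf{30}, 1228 (1992).
\bibitem{Riley} N. Riley, ``Steady streaming,'' Annu. Rev. Fluid Mech. \textbf{33}, 43 (2001).
\bibitem{Agrachev} A. A. Agrachev and A. V. Sarychev, ``Navier--Stokes equations: Controllability by means of low modes forcing,'' J. Math. Fluid Mech. \textbf{7}, 108 (2005).
\bibitem{Giles} M. B. Giles and E. S\"uli, ``Adjoint methods for PDEs: A posteriori error analysis and postprocessing by duality,'' Acta Numer. \textbf{11}, 145 (2002).
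\bibitem{Marion} M. Marion and R. Temam, ``Nonlinear Galerkin methods,'' SIAM J. Numer. Anal. \textbf{26}, 1139 (1989).
\bibitem{Runst} T. Runst and W. Sickel, \emph{Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations} (de Gruyter, 1996), Ch.~4.
\bibitem{CF} P. Constantin and C. Foias, \emph{Navier--Stokes Equations} (University of Chicago Press, 1988).
\bibitem{RV} M. Rudelson and R. Vershynin, ``Hanson--Wright inequality and sub-gaussian concentration,'' Electron. Commun. Probab. \textbf{18}, no.~82 (2013).
\end{thebibliography}

\appendix

\section{Proofs for general systems}
\label{app:general}

\begin{proof}[Proof of Lemma~\ref{lem:add}]
We proceed one window at a time, starting from $u^\pm=0$.
Suppose that the inputs $\mu\pm\delta$, supported in the first $j-1$ windows, lead to a common model state at the start of window $j$.
Note that
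\begin{equation}
Y(\mu+\delta)-Y(\mu-\delta)=2L(\delta)+4J(\delta,\mu).
\label{eq:diff}
\end{equation}

Choose a subspace of $\mathcal A_j$ of dimension $r+1$ on which $J(\delta,\cdot)=0$.
We claim that its unit ball contains signals $\alpha^\pm$ with $|\alpha^+-\alpha^-|\ge1/2$ that lead to the same state $z(t_j)$.
In case (C), the Borsuk--Ulam theorem gives an antipodal pair on the unit sphere.
In case (D), take a maximal $1/2$-separated subset of the unit ball.
The balls of radius $1/2$ about its points cover the unit ball, so by volume it has at least $2^{r+1}$ points.
Two of them lead to the same state.

Write $\alpha^\pm=\mu'\pm\delta'$, so that $|\delta'|\ge1/4$ and $J(\delta,\mu')=0$.
Choose $\beta\in\mathcal B_j$ with $4J(\delta',\beta)\ge\gamma_j$.
Adding $\alpha^\pm+\beta$ to the two inputs increases \eqref{eq:diff} by
\[
\big[2L(\delta')+4J(\delta',\mu+\mu')+4J(\delta,\beta)\big]+4J(\delta',\beta).
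\]
Replacing $(\delta',\beta)$ by $(-\delta',-\beta)$ reverses the bracket and preserves the last term.
We may thus take the bracket to be nonnegative.
For either sign, the two model states agree at $t_j$ and then receive the same input until the next window, or until $T$.
This completes the induction.
\end{proof}

\begin{proof}[Proof of the claim in Example~\ref{ex:toy}]
By \eqref{eq:phase}, $\phi(1)$ is a quadratic form $J(u,u)$.
Use $\lfloor1/(2\varepsilon)\rfloor$ windows with $\tau_j=\varepsilon$.
Let $\mathcal A_j$ be spanned by the real exponentials $e^{i(t-t_j)/\varepsilon}$, $1\le i\le n$, on the first half-window, with the supremum norm.
Let $\mathcal B_j$ consist of the signals bounded by $1$ on the second half.

The map $\alpha\mapsto q(t_j)$ is given by a nonsingular Gram matrix.
Hence, for $\alpha\ne0$, the free response $\sum_i q_i/i$ is not identically zero on the second half-window.
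Taking $\beta$ to be its sign makes $J(\alpha,\beta)$ half of its $L^1$ norm there.
By rescaling time and compactness, $J(\alpha,\beta)\ge c_n'\varepsilon|\alpha|$ with $c_n'>0$.
Lemma~\ref{lem:add} and $|y-\phi|\le\varepsilon$ give $E_{n-2}\ge c_n'/4-O(\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curv}]
Since $F$ is constant along unforced solutions,
\[
y(T)=F(0,x_0)+\int_0^T\langle\nabla F(t,x(t)),Bu(t)\rangle\td t .
\]
Admissible inputs have $L^1$ norm at most $\rho T$, so $x=\bar x+v+O(\rho^2)$ uniformly, with $v=O(\rho)$ as in \eqref{eq:Z}.
Expanding $\nabla F$ gives
\begin{equation}
y(T)=F(0,x_0)+L(u)+\langle u,Zu\rangle+O(\rho^3),
\label{eq:volterra}
\end{equation}
where $L(u)=\int_0^T\langle\nabla F(t,\bar x),Bu\rangle\td t$.
Let $J$ be the symmetric form with $J(u,u)=\langle u,Zu\rangle$.
By causality, $J(\alpha,\beta)=\frac12\langle\beta,\Gamma_j\alpha\rangle$ when $\alpha$ and $\beta$ are supported in the first and second halves of window $j$.

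Discard the windows with $\sigma_{r+2}(\Gamma_j)=0$.
In the others, let $\mathcal A_j$ be spanned by the leading $r+2$ right singular vectors, with $|\alpha|=\|\alpha\|_{L^2}/(\rho\sqrt{\tau_j})$.
Let $\mathcal B_j$ be the $L^2$ ball of radius $\rho\sqrt{\tau_j}$.
Choosing $\beta$ parallel to $\Gamma_j\alpha$ gives $\gamma_j=\frac12\rho^2\tau_j\sigma_{r+2}(\Gamma_j)$.
The model makes the same prediction for the two inputs from Lemma~\ref{lem:add}.
One of its two errors is therefore at least half the difference between the true outputs, which proves the lower bound.

For the converse, adjoin to the realization of $Z_r$ one state that integrates $\langle B^T\nabla F(t,\bar x)+Z_ru,\,u\rangle$, and use \eqref{eq:volterra}.
\end{proof}

\section{Regularity and upper bounds}
\label{app:upper}

Let $v^{(j)}$ be the part of $v$ with $2^j\le|k|<2^{j+1}$.
We use the Besov space $B^q=B^q_{2,\infty}$, whose norm on mean-zero fields is $[v]_q=\sup_j2^{jq}\|v^{(j)}\|$.
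It satisfies $H^q\subset B^q\subset H^{q'}$ for $q'<q$.
For $d\le3$, multiplication is bounded between the following spaces \cite{Runst}:
\begin{equation}
\begin{gathered}
H^1\cdot L^2\subset H^{-1/2},\qquad H^1\cdot H^1\subset H^{1/2},\\
H^{5/4}\cdot H^{5/4}\subset H^1,\\
B^q\cdot B^{q'}\subset B^q\quad(0<q\le q',\ q'\ge2).
\end{gathered}
\label{eq:prod}
\end{equation}
Two further estimates follow by treating each dyadic part separately.
If $\dot v=\nu\Delta v+R$, then
\begin{equation}
[v(t)]_{q+2}\le[v(0)]_{q+2}+\nu^{-1}\sup_{t'\le t}[R(t')]_q .
\label{eq:heat}
\end{equation}
If $Q_K=I-\Pi_K$ and $q+q'>0$, then
\begin{equation}
|\langle Q_Kv,w\rangle|\le CK^{-q-q'}[v]_q[w]_{q'} .
\label{eq:tail}
\end{equation}

Besides the solution $x$ of \eqref{eq:NS}, we consider two approximations with the same input.
The first is the Galerkin solution
\[
\dot x_K=\nu\Delta x_K+\Pi_K\big(b+u-\N(x_K,x_K)\big),
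\]
with $x_K(0)=\Pi_Kx_0$.
The second is the solution $\tilde x$ of \eqref{eq:NS} restarted at time $t_1$ from $\Pi_Kx(t_1)$.

For a field $m(t)\in H$, put
\[
\mathcal L_mv=\nu\Delta v-\N(m,v)-\N(v,m).
\]
Its adjoint equation, with final time $t_2\le T$, is
\begin{equation}
-\dot w=\nu\Delta w+2\mathbb P\big(\mathsf S(w)m\big),\qquad w(t_2)=h .
\label{eq:adj}
\end{equation}

\begin{lemma}
\label{lem:reg}
For large $K$, the fields $x$, $x_K$, and $\tilde x$ exist up to time $T$ and are bounded in $B^{s+2}$, uniformly in $u$, $K$, $t_1$, and time.
If $m$ is bounded in $B^{s+2}$, then the solution of \eqref{eq:adj} is bounded in $B^{s+4}$, uniformly in $t_2$.
\end{lemma}
\begin{proof}
We first bound the three fields in $H^1$ by the standard energy estimates \cite{CF}.
For $d=2$ this is the enstrophy estimate.
For $d=3$, each of $v=x-\bar x$, $x_K-\Pi_K\bar x$, and $\tilde x-\bar x$ satisfies
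\[
\tfrac{\mathrm d}{\mathrm dt}\|v\|_1^2\le C\big(\|v\|_1^2+\|v\|_1^6+\rho^2+o(1)\big)
\]
as $K\to\infty$.
The first two start from zero, and the third then starts with $H^1$ norm at most $C\rho+o(1)$.
For small $\rho$ and large $K$, all three satisfy $\|v\|_1\le1$ up to time $T$.

We now alternate \eqref{eq:prod} and \eqref{eq:heat}.
The nonlinearity is bounded in $H^{-1/2}$, so the field is bounded in $B^{3/2}\subset H^{5/4}$.
The nonlinearity is then bounded in $L^2$, so the field is bounded in $B^2$.
Each further step improves $B^q$ to $B^{\min(q+1,s+2)}$.
For $\tilde x$, the required bound on the initial value comes from the bound for $x$.

For the adjoint, $m$ is bounded in $L^\infty$.
Testing \eqref{eq:adj} against $\Delta w$ bounds $w$ in $H^1$, and \eqref{eq:heat} then bounds it in $B^2$.
By \eqref{eq:prod} and \eqref{eq:heat}, a bound in $B^{q+1}$ with $0<q\le s+2$ gives one in $B^{q+2}$.
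Iterating reaches $B^{s+4}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Put $e=x-x_K$ and $m=(x+x_K)/2$.
Because the nonlinearity is quadratic,
\[
\dot e=\mathcal L_me+Q_KR,\qquad R=b+u-\N(x_K,x_K),
\]
and $R$ is bounded in $B^s$.
Pairing with the solution of \eqref{eq:adj} gives
\[
\langle h,e(t_2)\rangle=\langle Q_Kx_0,w(0)\rangle+\int_0^{t_2}\langle Q_KR,w\rangle\td t .
\]
By Lemma~\ref{lem:reg} and \eqref{eq:tail}, this is $O(K^{-2s-4})$.

Similarly, with $m=(x+\tilde x)/2$ and $t_2\ge t_1$,
\[
\langle h,x(t_2)-\tilde x(t_2)\rangle=\langle Q_Kx(t_1),w(t_1)\rangle=O(K^{-2s-6}).
\]
Since $\dim\Pi_KH\asymp K^d$, both bounds follow for large $r$.
They extend to all $r$ because the output is bounded.
\end{proof}

\section{Small eddies and lower bounds}
\label{app:lower}

Let $w$ solve \eqref{eq:adj} with $m=\bar x$ and $t_2=T$.
Then $S=\mathsf S(w)$ is a smooth function of time and of position $\xi$.
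The perturbation $v=x-\bar x$ obeys $\dot v=\mathcal L_{\bar x}v-\N(v,v)+u$.
Pairing with $w$ gives the exact identity
\begin{equation}
y(T)-\bar y=L(u)+\int_0^T\langle v,Sv\rangle\td t,
\label{eq:exact}
\end{equation}
where $\bar y=\langle h,\bar x(T)\rangle$ and $L(u)=\int_0^T\langle u,w\rangle\td t$.

Let $v_0^u$ and $v_1^u$ solve $\dot v_0=\nu\Delta v_0+u$ and $\dot v_1=\mathcal L_{\bar x}v_1+u$ with zero initial values.
Define
\[
J(u,u')=\int_0^T\langle v_1^u,Sv_1^{u'}\rangle\td t,\quad Y(u)=L(u)+J(u,u).
\]

\subsection{A space of small eddies}

Choose $\xi_0\in\omega$ with $S_0=S(T,\xi_0)\ne0$.
This matrix is symmetric and traceless, so it has orthonormal eigenvectors $e_1,e_2$ whose eigenvalues $\lambda_1,\lambda_2$ satisfy $\lambda_1>0$.
Let $\partial_1,\partial_2$ denote the derivatives in these directions.

On $\R^d$, take $\chi(\xi)=\chi_0(\xi)\cos(\ell\,e_2\cdot\xi)$, with $\chi_0\ne0$ smooth and compactly supported.
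Define the divergence-free fields
\[
\varphi=e_1\partial_2\chi-e_2\partial_1\chi,\qquad \zeta=\Delta^3\varphi .
\]
Integration by parts gives
\[
-\langle\zeta,S_0\Delta^2\varphi\rangle
=\lambda_1\|\nabla\Delta^2\partial_2\chi\|^2+\lambda_2\|\nabla\Delta^2\partial_1\chi\|^2 .
\]
The first term has order $\ell^{12}$ and the second is $O(\ell^{10})$.
Fix $\ell$ so that the sum is positive.

Let $U$ be a small ball about $\xi_0$, to be fixed below.
For large $K$, place $N\asymp K^d$ fields $\varphi(K(\xi-\xi_k))$ in $U$ with disjoint supports.
Let $V_K\subset H$ be the span of the corresponding fields $\zeta(K(\xi-\xi_k))$.

\begin{lemma}
\label{lem:eddies}
There are constants $\kappa,C_q,C>0$, independent of $U$ and $K$, such that all $a\in V_K$ satisfy
\begin{align}
\langle a,S_0(-2\nu\Delta)^{-1}a\rangle&=4\kappa K^{-2}\|a\|^2,\label{eq:pos}\\
\|a\|_q&\le C_qK^q\|a\|,\label{eq:scale}\\
\|e^{t\nu\Delta}a\|_q&\le CK^q(1+K^2t)^{-2}\|a\|.\label{eq:decay}
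\end{align}
Here $q\ge-6$ in \eqref{eq:scale}, and $-1\le q\le0$ in \eqref{eq:decay}.
\end{lemma}
\begin{proof}
For each integer $n\ge-3$, the field $\Delta^na$ is a combination of rescaled copies of $\Delta^{n+3}\varphi$ with disjoint supports.
All cross terms therefore vanish.
Scaling gives \eqref{eq:pos}, and it gives \eqref{eq:scale} for even integers $q$.
Interpolation covers the other $q$.
Finally, \eqref{eq:decay} follows from $\|e^{t\nu\Delta}a\|_q\le\min(\|a\|_q,\,Ct^{-2}\|a\|_{q-4})$.
\end{proof}

Set $\eta=\rho K^{-s}/C_s$.
An input with values in $V_K$ and $\|u(t)\|\le\eta$ is admissible.
We write $\|\cdot\|_{L^p}$ for the norm of $L^p(0,T;H)$.

\begin{lemma}
\label{lem:response}
For such inputs and $p\in\{2,\infty\}$,
\begin{equation}
\begin{aligned}
\|v_0\|_{L^p}&\le CK^{-2}\|u\|_{L^p},\\
\|v_1-v_0\|_{L^p}&\le CK^{-5/2}\|u\|_{L^p},\\
\|v-v_1\|_{L^p}&\le CK^{-3-s}\|u\|_{L^p}.
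\end{aligned}
\label{eq:response}
\end{equation}
Consequently,
\begin{equation}
|y(T)-\bar y-Y(u)|\le CK^{-5-s}\|u\|_{L^2}^2 .
\label{eq:remainder}
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:decay} and Young's inequality in time, the norm of $v_0$ in $L^p(0,T;H^q)$ is at most $CK^{q-2}\|u\|_{L^p}$ for $-1\le q\le0$.
This gives the first bound.

Next suppose that $\dot e=\nu\Delta e+R$, $e(0)=0$, and $\|R\|_{-3/2}\le C\|e\|+\psi(t)$.
Duhamel's formula gives
\[
\|e(t)\|\le C\int_0^t(t-t')^{-3/4}\big(\|e(t')\|+\psi(t')\big)\td t' .
\]
Multiply by $\exp(-\lambda t)$ and apply Young's inequality.
For large $\lambda$, the term containing $e$ on the right is absorbed.
Thus $\|e\|_{L^p}\le C\|\psi\|_{L^p(0,T)}$.

For $e=v_1-v_0$, smoothness of $\bar x$ lets us take $\psi=C\|v_0\|_{-1/2}$.
This gives the second bound.

For $e=v-v_1$, we have $\|\N(v,v)\|_{-3/2}\le C\|v\|_1\|v\|$ by \eqref{eq:prod}, and $\|v\|_1\le C$ by Lemma~\ref{lem:reg}.
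We may therefore take $\psi=C\|v\|_1\|v_1\|$.
With $p=\infty$, this first yields $\|v(t)\|\le CK^{-2-s}$.
Splitting at wavenumber $K$ then gives
\[
\|v\|_1\le K\|v\|+CK^{-1-s}[v]_{s+2}\le CK^{-1-s}.
\]
Inserting this in $\psi$ proves the third bound.
Equation \eqref{eq:remainder} follows from \eqref{eq:exact} and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The contribution of one window}

For a window $[t_j-\tau,t_j+\tau]$ and $a\in V_K$, let $\alpha_a$ equal $a$ on the first half and let $\beta_a$ equal $a$ on the second half.
Both vanish elsewhere.

\begin{lemma}
\label{lem:window}
There are a ball $U$, a closed interval $I\subset(0,T)$ of positive length, and $\theta>0$ with the following property.
For large $K$, $\tau=\theta K^{-2}$, and every window in $I$,
\[
J(\alpha_a,\beta_a)\ge\kappa\tau^2K^{-2}\|a\|^2\qquad(a\in V_K).
\]
\end{lemma}
\begin{proof}
Take $\|a\|=1$.
Let $W(t)=e^{(t-t_j)\nu\Delta}a$ for $t\ge t_j$, and let $W(t)=0$ otherwise.
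By \eqref{eq:scale} and \eqref{eq:pos},
\[
\int_\R\|W\|^2\td t\le\frac{C_*}{K^2},\qquad \int_\R\langle W,S_0W\rangle\td t=\frac{4\kappa}{K^2},
\]
where $C_*$ does not depend on $U$.
Choose $U$ and $T_1\in(0,T)$ so that the doubled ball $2U$ lies in $\omega$ and $|S-S_0|\le\kappa/C_*$ on $[T_1,T]\times2U$.
Put $I=[T_1,(T_1+T)/2]$.

The integral of $|W|^2$ outside $[T_1,T]\times2U$ is $o(K^{-2})$, uniformly in $a$ and $t_j\in I$.
Indeed, times with $t-t_j>1/K$ contribute $O(K^{-5})$ by \eqref{eq:decay}.
At earlier times, the heat kernel has mass $O(e^{-cK})$ at distances exceeding the radius of $U$, and Young's inequality applies.
Hence, for large $K$,
\begin{equation}
\int_0^T\langle W,SW\rangle\td t\ge2\kappa K^{-2}.
\label{eq:W}
\end{equation}

Applying $(1-e^{-z})^2\le z$ to each Fourier mode gives
\[
\int_\R\|W(t-t')-W(t)\|^2\td t\le2|t'| .
\]
The responses $v_0^{\alpha_a}/\tau$ and $v_0^{\beta_a}/\tau$ are averages of translates of $W$ by at most $\tau$.
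They therefore lie within $\sqrt{2\theta}/K$ of $W$ in $L^2$.
By \eqref{eq:response}, replacing $v_0$ with $v_1$ changes them by at most $CK^{-5/2}\tau^{-1/2}=o(1/K)$ for fixed $\theta$.
Together with \eqref{eq:W}, this gives, for $\theta\le1$,
\[
J(\alpha_a,\beta_a)\ge\tau^2K^{-2}\big(2\kappa-C\sqrt\theta-o(1)\big).
\]
Fix $\theta$ small, and then take $K$ large.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Choose $K\asymp r^{1/d}$ large enough for the preceding lemmas, with $\dim V_K\ge r+2$.
Place $M$ consecutive windows in $I$.
In each, let $\mathcal A_j=\{\alpha_a:a\in V_K\}$ with $|\alpha_a|=\|a\|/\eta$, and let $\mathcal B_j=\{\beta_a:\|a\|\le\eta\}$.
By Lemma~\ref{lem:window}, the hypothesis of Lemma~\ref{lem:add} holds with
\begin{equation}
\gamma_j=\gamma:=\kappa\tau^2K^{-2}\eta^2\asymp K^{-2s-6}.
\label{eq:gamma}
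\end{equation}
The resulting inputs satisfy $\|u^\pm\|_{L^2}^2\le2M\tau\eta^2$.
The remainder in \eqref{eq:remainder} is thus at most $CK^{-1-s}M\gamma$.
For large $K$, the two inputs lead to the same model state while
\begin{equation}
y^+(T)-y^-(T)\ge M\gamma/2 .
\label{eq:gap}
\end{equation}
Taking $M=\lfloor|I|/(2\tau)\rfloor\asymp K^2$ gives $E_r\ge cK^{-2s-4}$.

For $G_r$, take $M=1$ and compress at the midpoint $t_1$ of the window.
The encoded state $\psi_e(x(t_1))$ depends continuously on the first pulse, so the proof of Lemma~\ref{lem:add} applies with it in place of $z(t_1)$.
The two inputs agree after $t_1$, so every predictor gives the same value for both.
Now \eqref{eq:gap} gives $G_r\ge cK^{-2s-6}$.
\end{proof}

To obtain Remark~\ref{rem:smooth}, give each pulse a fixed smooth, nonnegative, compactly supported time profile, rescaled to its half-window, and multiply $\eta$ by $cK^{-2m}$.
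The heat responses are then constant multiples of weighted averages of translates of $W$, so Lemma~\ref{lem:window} holds with another constant.
Both $\gamma$ and the bound \eqref{eq:remainder} gain a factor $K^{-4m}$.

\section{Random inputs and unstable flows}
\label{app:further}

We use the following small-ball estimate \cite{RV}.
If $X$ is uniform on $\{\pm1\}^N$, $\Pi$ is an orthogonal projector of rank $k$, and $p\in\R^N$, then
\begin{equation}
\Pr\big(|\Pi X-p|\le\sqrt k/2\big)\le2e^{-c_0k},
\label{eq:smallball}
\end{equation}
where $c_0>0$ is an absolute constant.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Choose $K\asymp r^{1/d}$ so that $N=\dim V_K\ge C_0(r+2)$, with $C_0$ large.
Use the $M\asymp K^2$ windows of Appendix~\ref{app:lower}, and identify $V_K$ isometrically with $\R^N$.
On the $i$th half-window, $1\le i\le2M$, set $u=\eta X_i/\sqrt N$, where the $X_i$ are independent and uniform on $\{\pm1\}^N$.
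By conditioning on the model's random numbers, we may assume that it is deterministic.

Let $z_i=\Phi_i(z_{i-1},X_i)$ be the model state after pulse $i$, and let $\mathbf z=(z_1,\dots,z_{2M})$.
The prediction is a function of $\mathbf z$.
Given $\mathbf z$, the $X_i$ are independent and uniform on the sets
\[
\Omega_i=\{X\in\{\pm1\}^N:\Phi_i(z_{i-1},X)=z_i\}.
\]
There are at most $2^r$ values of $z_i$, so $|\Omega_i|\ge2^{N-r-2}$ with probability at least $3/4$.
Call pulse $i$ good when this holds.

The conditional covariance $\Sigma_i$ of a good pulse has at least $3N/4$ eigenvalues that are at least $1/8$.
Otherwise, let $\Pi$ project onto the eigenvectors with eigenvalues below $1/8$, so that its rank $k$ exceeds $N/4$.
By Markov's inequality, at least half of $\Omega_i$ satisfies $|\Pi X-p|^2\le k/4$, where $p$ is the conditional mean of $\Pi X_i$.
Then \eqref{eq:smallball} gives $2^{-r-3}\le2e^{-c_0N/4}$, which is false for large $C_0$.

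Let $\mathbf J_j$ be the matrix for which the value of $J$ on the two pulses of window $j$ is $X_{2j}^T\mathbf J_jX_{2j-1}$.
Lemma~\ref{lem:window} and \eqref{eq:gamma} give $X^T\mathbf J_jX\ge\gamma|X|^2/N$ for all $X\in\R^N$.
All its singular values are therefore at least $\gamma/N$.

Expand $Y(u)$ in the conditionally centered variables $\tilde X_i$.
The result is a constant, plus centered functions of single pulses, plus bilinear terms in pairs of distinct pulses.
By conditional independence, terms belonging to different sets of pulses are orthogonal.
Keeping only the terms $2\tilde X_{2j}^T\mathbf J_j\tilde X_{2j-1}$ yields
\[
\operatorname{Var}(Y\mid\mathbf z)\ge4\sum_{j=1}^M\big\|\Sigma_{2j}^{1/2}\mathbf J_j\Sigma_{2j-1}^{1/2}\big\|_F^2 .
\]

Both pulses of a window are good with probability at least $1/2$.
In that case, each covariance has its small eigenvalues on a subspace of dimension at most $N/4$.
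The corresponding matrix in the sum then has at least $N/2$ singular values that are at least $\gamma/(8N)$.
Thus
\[
\big(\E\operatorname{Var}(Y\mid\mathbf z)\big)^{1/2}\ge c\gamma\sqrt{M/N}\ge cK^{-2s-5-d/2}.
\]
The left side bounds from below the root mean square error of any function of $\mathbf z$ as an estimate of $Y$.
The remainder in \eqref{eq:remainder} is $O(K^{-3s-5})$, which is negligible because $s>d/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unstable}]
Write $\mathcal L=\mathcal L_{x_0}$ and $\Lambda=e^{\mathcal L}$.
Let $\Psi$ be the unforced time-one map for perturbations of $x_0$.
Over a unit time interval, the energy estimate bounds a perturbation in $L^\infty H\cap L^2H^1$ by a multiple of its initial norm.
In two dimensions, this space embeds in the space-time space $L^4$, and $\N$ maps $L^4\times L^4$ boundedly into $L^2H^{-1}$.
A second energy estimate therefore gives
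\begin{equation}
\Psi(v)=\Lambda v+O(\|v\|^2).
\label{eq:Psi}
\end{equation}

\emph{Escape from the steady state.}
The operator $\Lambda$ is compact.
Let $P_+$ be its spectral projector for the eigenvalues outside the closed unit disk.
Choose an equivalent norm $|\cdot|$ in which $\Lambda$ expands the range of $P_+$ by a factor at least $\lambda_+$ and has norm at most $\lambda_-$ on its kernel, with $1<\lambda_-^2<\lambda_+$.
Fix $\lambda\in(\lambda_-^2,\lambda_+)$.

Put $p=|P_+v|$ and $q=|v-P_+v|$, and use primes for their values at $\Psi(v)$.
For small $v$, \eqref{eq:Psi} gives a constant $D$ with
\begin{align*}
p'&\ge\lambda_+p-D(p^2+q^2),\\
q'^2&\le\lambda_-^2q^2+D(p+q)(p^2+q^2).
\end{align*}
Define $\mathcal V(v)=p-Aq^2$, where $A=(D+1)/(\lambda-\lambda_-^2)$.
If $AD(p+q)\le1$ and $(D+1)p\le\lambda_+-\lambda$, then
\begin{equation}
\mathcal V(\Psi(v))\ge\lambda\,\mathcal V(v).
\label{eq:escape}
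\end{equation}
Choose $\varepsilon_0$ so that \eqref{eq:escape} holds whenever $\|v\|\le2\varepsilon_0$.

\emph{Two inputs that the model confuses.}
We may assume $T\ge3$.
Take $h\ne0$ in the range of $P_+^*$; it is smooth by elliptic regularity.
Apply Appendix~\ref{app:lower} on $[0,1]$, with $K^2\asymp r+2$ and $M\asymp K^2$.
We obtain two inputs with the same $z(1)$, whose perturbations satisfy
\begin{gather*}
\|P_+(v^+(1)-v^-(1))\|\ge cK^{-2s-4},\\
\|v^\pm(1)\|\le CK^{-s-5/2}.
\end{gather*}
The first bound is \eqref{eq:gap}.
The second follows from \eqref{eq:decay} and \eqref{eq:response}, since the pulses end a fixed time before $t=1$.

On $[1,2]$, let $\tilde v$ be the unforced perturbation starting from $v^+(1)$, and put $\vartheta(t)=2-t$.
Continue both inputs by
\[
u=-\tilde v+(\vartheta^2-\vartheta)\N(\tilde v,\tilde v).
\]
As $K\to\infty$, $\tilde v$ tends to zero in $H$ and stays bounded in $B^{s+2}$.
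It therefore tends to zero in $H^{s+3/2}$, and $u$ is admissible for large $K$.
Substitution shows that $v^+=\vartheta\tilde v$, so $v^+(2)=0$.

The difference $\delta=v^--v^+$ satisfies
\[
\dot\delta=\mathcal L\delta-\N(v^+,\delta)-\N(\delta,v^+)-\N(\delta,\delta).
\]
The estimates used for \eqref{eq:Psi} give $\|\delta(2)\|\le CK^{-s-5/2}$ and
\[
\delta(2)=\Lambda\delta(1)+O(K^{-2s-5}).
\]
Since $v^-(2)=\delta(2)$, it follows that $\mathcal V(v^-(2))\ge cK^{-2s-4}$ for large $K$.

\emph{The bound on the horizon.}
Set both inputs to zero after time $2$.
The first flow stays at $x_0$, and the model makes the same prediction for both flows.
Its accuracy implies $\|v^-(t)\|\le2\varepsilon_0$ on $[2,T]$.
Iterating \eqref{eq:escape} gives
\[
\lambda^{\lfloor T\rfloor-2}K^{-2s-4}\le C,
\]
and hence $T\le C\log(r+2)$.
\end{proof}

\end{document}
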